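# The Interpolation Threshold of Quadratic Matrix Factorization with Applications to Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic matrix factorization (QMF) fits $m$ points of $\mathbb R^D$ by a quadratic map of $d$ latent coordinates, which are estimated together with the map. We ask how many points this model can memorize. Put $N=\binom{d+2}{2}$. For every $d$ and every $d<D<N$, we prove that the threshold is
$$m_*=N+\frac{d^2(d+1)}{2(D-d)}.$$
Equivalently, the variety of factorizable matrices always has the dimension predicted by counting parameters. For $m\le m_*$, unregularized QMF reproduces every small perturbation of generic noiseless data exactly. For $m>m_*$, it retains the fraction $m_*/m$ of the normal noise, to first order. For $m\ge m_*+1$, generic noiseless data determine the latent coordinates up to an affine map. The proof places the latent points on a rational curve and then studies vanishing conditions on univariate polynomials.

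## 1 Introduction

Low-rank models remove noise only when there are more samples than they can fit exactly. For principal component analysis the count is elementary, since a $d$-dimensional affine subspace passes through $d+1$ general points. For curved models it is less clear.

Zhai, Chen and Sun [1] introduced quadratic matrix factorization, which solves
$$\min_{R,\Phi}\ \|X-RT(\Phi)\|_{\rm F}^2. \tag{1}$$
Here $X\in\mathbb R^{D\times m}$ is the data matrix and $\Phi=(\tau_1,\dots,\tau_m)\in\mathbb R^{d\times m}$. The $i$-th column of $T(\Phi)$ lists the $N=\binom{d+2}2$ monomials of degree at most two in $\tau_i$. Thus $R$ encodes a quadratic map $f$, and the fitted points are $f(\tau_i)$. Affine changes of the latent coordinates can be absorbed into $R$ [1, Proposition 1].

To guard against overfitting, the experiments of [1] use neighborhoods of more than $N$ points. That is the correct threshold when $\Phi$ is known. But (1) also optimizes $\Phi$, and we ask how many more points it can therefore memorize. The model has $DN+dm-d(d+1)$ effective parameters, and this equals $Dm$ at
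$$m_*=N+\frac{dn}{c},\qquad n=\frac{d(d+1)}2,\quad c=D-d. \tag{2}$$
Such a count is only an upper bound. It can fail for QMF itself: when $D\ge N$, the fitted points lie in an affine subspace of dimension $N-1$, whatever (2) predicts.

We make three contributions. First, we prove that the count is exact for all $d<D<N$ (Theorem 1). Larger $D$ reduces to $D=N-1$. Second, we determine, to within one sample, when the latent coordinates are identifiable (Theorem 10). Third, we compute the small-noise law of the fitting error (Theorem 11).

### 1.1 Related Work and Paper Organization

Later versions of QMF add subspace constraints and robust losses [2], [3]. The identifiability discussion in [3] describes the symmetries of the parametrization. It does not decide whether finitely many samples determine the fit up to these symmetries. Local polynomial manifold estimators are analyzed in [4], where the concern is asymptotic rates.

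In algebraic geometry, our question is an interpolation problem for projections of the quadratic Veronese variety. Interpolation is understood for Brill–Noether curves [5], but much less is known in higher dimension [6]. Coble [7] treated the Veronese surface. The closest result is due to Shang [8], who proved interpolation for the unprojected quadratic Veronese variety in $\mathbb P^{N-1}$ when $d$ is odd. We treat polynomial parametrizations in affine space, so neither theorem contains the other. Ours covers every $d$ and every codimension $1\le c\le n$. We know of no earlier result for general projections in this range.

Several tools are borrowed. Auxiliary curves are used in [7], [8], and our curve has the same degree as Shang's. Huizenga [9] studies Steiner bundles through multiplication of univariate polynomials. Lemma 3 is a tropical degeneration in the spirit of Draisma [10]. Lemma 7 combines Schofield's method of counting the images of general homomorphisms [11] with a theorem of Eisenbud and Harris [12]. The main difficulty is that the Jacobian of a quadratic map is not a general matrix of linear forms, because mixed partial derivatives agree.

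Section 2 states the dimension theorem and reduces it to one variable. Section 3 develops the rank estimates, and Section 4 proves the theorem. Section 5 gives the applications, and Section 6 lists open questions. The longer technical proofs are in the Appendix.

### 1.2 Notation

Besides (2), we write $\nu=\binom d2$ and $m=N+k$. Then $N=1+d+n$, and $d<D<N$ means $1\le c\le n$. Let $K_k$ be the space of complex polynomials in $t$ of degree less than $k$.

"Generic" means outside a proper algebraic subset. We often use that specializing parameters cannot increase the rank of a matrix. "By symmetry" means that a statement about generic parameters survives any relabeling that preserves the combinatorial data.

## 2 The Dimension of the QMF Model

Let $\mathcal V\subseteq\mathbb C^{D\times m}$ be the Zariski closure of the set of matrices $RT(\Phi)$.

**Theorem 1.** *If $d<D<N$, then for every $m$,*
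$$\dim\mathcal V=dm+c\min\{m,m_*\}.$$
*In particular, $m$ generic points of $\mathbb C^D$ lie on the image of a quadratic map $\mathbb C^d\to\mathbb C^D$ if and only if $m\le m_*$.*

For $m\le N$ the columns of a generic $T(\Phi)$ are independent and the claim is clear. Assume from now on that $k\ge1$.

The dimension of $\mathcal V$ is the generic rank of the Jacobian of $(R,\Phi)\mapsto RT(\Phi)$. Regard $f$ as a vector of quadratic forms in $y=(y_0,\dots,y_d)$, and put $y^{(i)}=(1,\tau_i)$. The left kernel of the Jacobian consists of the tuples $\omega_1,\dots,\omega_m\in\mathbb C^D$ with
$$\sum_i p(y^{(i)})\,\omega_i=0\ \text{ for all quadratic forms }p,\qquad \omega_i^T\partial_jf(y^{(i)})=0\ \text{ for all }i\text{ and }1\le j\le d. \tag{3}$$
As in rigidity theory, we call these tuples *stresses*. Theorem 1 says that the generic stress space has dimension
$$\max\{0,\ kc-dn\}. \tag{4}$$
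The affine symmetry shows that its dimension is at least (4). Equations (3) make sense for arbitrary $y^{(i)}\in\mathbb C^{d+1}$, and rescaling these vectors preserves the dimension. It therefore suffices to find one choice of $f$ and the $y^{(i)}$ whose stress space has dimension at most (4).

Two monotonicity properties reduce the work. If there are no stresses at $(k,c)$, there are none at smaller pairs, because stresses extend by zero. If the kernel of the Jacobian consists only of infinitesimal affine symmetries at $(k,c)$, the same holds at larger pairs. Indeed, an added column creates no kernel since $df$ is generically injective, and an added row creates none since $T(\Phi)$ has rank $N$. So we need only treat *critical pairs*, defined by
$$1\le c\le n,\qquad |kc-dn|<\min\{k,c\}. \tag{5}$$
A critical pair has $k\ge d$, and $k=d$ forces $c=n$.

### 2.1 Reduction to a Rational Curve

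Choose generic finite sets $G_0,\dots,G_d\subset\mathbb C$ whose sizes $b_i$ sum to $n+1$. We use two profiles:

- **(P1)** $b_0=1$, and $b_1\ge\dots\ge b_d$ differ by at most one.
- **(P2)** $d$ is even, $b_0=d/2+1$, and $b_1=\dots=b_d=d/2$.

Let $\pi_i$ be the monic polynomial with root set $G_i$. With generic residues $\lambda_\zeta$, define a curve $y(t)$ by
$$y_i(t)=\sum_{\zeta\in G_i}\frac{\lambda_\zeta}{t-\zeta},\qquad 0\le i\le d.$$

**Proposition 2.** *For either profile and any $f$, there are $N+k$ points whose stress space embeds into*
$$\{\Omega\in K_k^D:\ \Omega(t)^T\partial_jf(y(t))\equiv0\text{ for }1\le j\le d\}. \tag{6}$$

The proof is in Appendix A. In (6) we may multiply $y(t)$ by a scalar function and change the latent coordinates affinely. For (P1), a generic translation therefore lets us take
$$y_0=1,\qquad y_j=p_j/\pi_j,\qquad p_j\text{ generic of degree }b_j. \tag{7}$$

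## 3 Vanishing Systems

A *vanishing system* is a family of finite sets $\Delta_\beta\subset\mathbb C$, whose elements we call nodes. At $(k,c)$, it stands for the linear equations
$$z_\beta^T\omega(\zeta)=0\quad(\zeta\in\Delta_\beta)$$
on $\omega\in K_k^c$, where the $z_\beta\in\mathbb C^c$ are generic. Different sets may share nodes, and distinct nodes are generic unless stated otherwise. A *relation* is a linear dependence $(v_{\beta,\zeta})$ among the equations. The system has *maximal rank* if it has no nonzero solution or no nonzero relation.

The main example is the *edge system*, with $\Delta_{ij}=G_i\cup G_j$ for $1\le i<j\le d$. The same vector $z_{ij}$ serves on both $G_i$ and $G_j$. This is how the symmetry of mixed partial derivatives will appear.

**Lemma 3.** *Partition the nodes into groups $1,\dots,q$, and write $k=k_1+\dots+k_q$. The rank at $(k,c)$ is at least the sum, over $a$, of the rank at $(k_a,c)$ of the subsystem on group $a$. This bound already holds for small $\varepsilon>0$ if each node $\zeta\neq0$ of group $a$ is replaced by $\varepsilon^{-a}(\zeta+o(1))$.*

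*Proof.* Discard the groups with $k_a=0$. Cut $\{0,\dots,k-1\}$ into consecutive intervals $I_a$ of lengths $k_a$. Let $\varphi$ be a continuous convex function with slope $a$ on $[\min I_a-\frac12,\max I_a+\frac12]$, and use the basis $\varepsilon^{\varphi(x)}t^x$ of $K_k$.

At a node of group $a$, the $x$-th basis element has order $\varepsilon^{\varphi(x)-ax}$. This exponent is smallest exactly for $x\in I_a$. After rescaling rows, the matrix therefore tends to the block diagonal matrix of the subsystems. ∎

**Lemma 4.** *If the $\Delta_\beta$ are pairwise disjoint and have size at most $k$, the system has maximal rank.*

*Proof.* List the nodes set by set and deal them cyclically into $k$ groups. No group meets a set twice, so at $(1,c)$ its rank is the minimum of $c$ and its size. The group sizes differ by at most one. Apply Lemma 3. ∎

**Lemma 5.** *If $\omega$ is a solution and $v$ is a relation, then $\sum_{\zeta\in\Delta_\beta}v_{\beta,\zeta}\,\omega(\zeta)=0$ for every $\beta$.*

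*Proof.* The matrix $M(z)$ of the system has locally constant rank at a generic $z$, so $\omega$ extends to a smooth family of solutions. Differentiating $M\omega=0$ gives $v^T\dot M\omega=0$. Now vary $z_\beta$ alone. ∎

**Lemma 6.** *If $|G_i|\le1$ for all $i$, $k\ge2$ and $c\ge d-1$, the edge system has maximal rank.*

*Proof.* Let $e$ be the number of nodes. If $k\ge e$, the values of $\omega$ at the nodes are arbitrary. Each is subject to $d-1\le c$ generic equations, so there is no relation.

Let $k<e$, and suppose there are both a nonzero solution and a nonzero relation. Let $K'\subseteq K_k$ be spanned by the coordinates of all solutions. The evaluations at the nodes span the dual of $K'$, so by symmetry none of them is zero. By Lemma 5 two of them are proportional, and by symmetry all are.

Hence $\dim K'=1$. A nonzero solution has the form $a(t)\omega_0$, where $a$ vanishes at no node. Thus $z_\beta^T\omega_0=0$ whenever $\Delta_\beta\ne\emptyset$. There are then fewer than $c$ such $\beta$, and their vectors $z_\beta$ are independent. Since $|\Delta_\beta|\le2\le k$, there is no relation, a contradiction. ∎

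**Lemma 7.** *Let $d\ge7$, and let all $G_i$ have the same size $b$, where $2b\in\{d,d+1\}$. If $k\le\nu/2$ and $c\le\nu$, the edge system has maximal rank.*

This is the main estimate, and its proof is in Appendix B. The next lemma turns approximate information about the edge system into an exact rank.

**Lemma 8.** *Let $c>d$, and suppose the edge system has no nonzero solution at $(k,c-d)$. Add $d$ disjoint generic sets $Z_j$ with new vectors $z_{0j}$, where the sizes differ by at most one and sum to $n$. Then the rank at $(k,c)$ either increases by $n$ or reaches $kc$.*

*Proof.* Add the nodes one at a time, cycling through $j$. Suppose a new node of $Z_j$ does not change the solution space $S$. Since the node is generic, $z_{0j}^T\omega\equiv0$ for all $\omega\in S$.

Every other $Z_i$ has the size that $Z_j$ had either before or after this step. By symmetry, $z_{0i}^T\omega\equiv0$ for all $i$ and all $\omega\in S$. So $\omega$ takes values in a generic subspace of dimension $c-d$, and it solves the edge system there. Hence $S=0$. ∎

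## 4 Proof of the Dimension Theorem

Lemmas 3, 6 and 7 give the following estimates, which are proved in Appendix C.

**Proposition 9.** *Let $(k,c)$ be critical with $c>d$. Assume $k\ge d+1$ if $d$ is odd, and $k\ge d+2$ if $d$ is even. Then the edge system of profile (P1)*

*(a) has rank at least $\min\{kc-n,\ (d-1)n\}$ at $(k,c)$;*

*(b) has no nonzero solution at $(k,c-d)$.*

*Proof of Theorem 1.* Fix a critical pair.

**Case $c\le d$.** Use the curve (7) and generic affine coordinates $\ell_1,\dots,\ell_d$. Along the curve,
$$\ell_j(t)=\gamma_{j0}+\sum_{i=1}^d\sum_{\zeta\in G_i}\frac{\gamma_{ji}\lambda_\zeta}{t-\zeta},$$
with generic $\gamma$ and $\lambda$. Take $f=(\ell_1^2/2,\dots,\ell_d^2/2,\ \sum_jz_j\ell_j)$ with generic $z_j\in\mathbb C^c$.

For $\Omega=(\alpha_1,\dots,\alpha_d,\omega)$, condition (6) reads $\alpha_j\ell_j+z_j^T\omega=0$. So $\omega$ determines $\Omega$, and $z_j^T\omega$ vanishes at the $n$ zeros of $\ell_j$. It suffices to show that these $dn$ equations have maximal rank for one choice of the curve.

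Write $n=qc+e$ with $0\le e<c$. List the poles by cycling through $G_1,\dots,G_d$, and cut the list into $q$ groups of size $c$ and one of size $e$. No group meets any $G_i$ twice. Multiply the poles of group $a$ by $\varepsilon^{-a}$, and set each residue $\lambda_\zeta$ equal to its pole. Then
$$\ell_j(\varepsilon^{-a}t)\ \longrightarrow\ \gamma'_{j0}+\sum_{\zeta\text{ in group }a}\frac{\gamma_{j,i(\zeta)}\,\zeta}{t-\zeta},$$
where $\zeta\in G_{i(\zeta)}$, and $\gamma'_{j0}$ is $\gamma_{j0}$ minus a sum of other $\gamma_{ji}$. For fixed $a$ these coefficients are independent. The limiting zeros therefore form $d$ disjoint generic sets.

Assign $k_a=d$ to each full group and $k-qd$ to the last one. By (5), $k-qd\ge\lfloor de/c\rfloor\ge e$. Lemmas 3 and 4 give rank at least
$$qdc+\min\{(k-qd)c,\ de\}=\min\{kc,dn\}.$$

**Case $c>d$.** With generic $z_{0j}$ and $z_{ij}=z_{ji}$ in $\mathbb C^c$, take
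$$f=\Big(y_1^2/2,\dots,y_d^2/2,\ \sum_jz_{0j}y_0y_j+\varepsilon\sum_{1\le i<j}z_{ij}y_iy_j\Big).$$
Condition (6) becomes
$$\alpha_jy_j+(z_{0j}^T\omega)\,y_0+\varepsilon\sum_{i\ne0,j}(z_{ij}^T\omega)\,y_i=0,\qquad 1\le j\le d. \tag{8}$$
Again $\omega$ determines $\Omega$. Use the curve (7). The residues of (8) show that $z_{ij}^T\omega$ vanishes on $G_i\cup G_j$. Evaluating (8) on the zero set $Z_j$ of $y_j$ gives $b_j$ further equations, which tend to $z_{0j}^T\omega|_{Z_j}=0$ as $\varepsilon\to0$.

The limiting system consists of the edge system and the generic sets $Z_j$, and it has $dn$ equations. Under the hypotheses of Proposition 9, Lemma 8 shows that its rank is $\min\{kc,dn\}$. So for small $\varepsilon\neq0$, the space (6) has dimension at most (4).

The remaining critical pairs have $k=d$, or $k=d+1$ with $d$ even. They are treated in Appendix D. ∎

Now suppose $D\ge N$ and $m\ge N$. The columns of a generic $RT(\Phi)$ span an affine subspace of dimension $N-1$, and every quadratic map fitting them has its image in that subspace. Theorem 1 with $D=N-1$ then gives
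$$\dim\mathcal V=N(D-N+1)+dm+n\min\{m,N+d\}.$$
For the same reason, Theorem 10 below holds in this range with $m_*$ replaced by $N+d$.

## 5 Applications to Manifold Learning

Throughout this section $d<D<N$. Call two factorizations *equivalent* if they differ by an invertible affine change of the latent coordinates.

**Theorem 10.** *Let $(R,\Phi)$ be generic, real or complex, and let $X=RT(\Phi)$.*

1. *If $m<m_*$, then $X$ has infinitely many inequivalent factorizations.*
2. *If $m\ge m_*$, it has finitely many.*
3. *If $m\ge m_*+1$, it has exactly one.*

*Proof.* By Theorem 1, the generic fiber of $(R,\Phi)\mapsto RT(\Phi)$ has pure dimension $d(d+1)+c\max\{0,m_*-m\}$. The affine group has dimension $d(d+1)$. This proves the first claim, using the constant rank theorem in the real case.

Let $m\ge m_*$. Every factorization in a generic fiber has affinely spanning latent points. Otherwise we could add to its map any multiple of an affine equation of these points, giving a family of dimension $D(d+1)>d(d+1)$. Thus every orbit in the fiber has full dimension, and there are finitely many orbits. It also follows that a proper closed invariant subset of the parameter space misses the generic fiber, since it would otherwise have full dimension.

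Call $f$ *good* if it is generically injective and its quadratic part has no nonzero root. A generic $f$ is good. The second property holds because $D\ge d$. For the first, $f(\tau)=f(\tau')$ imposes $D$ independent conditions on $f$ when $\tau\ne\tau'$. So for generic $f$, such pairs form a set of dimension at most $2d-D<d$.

A good map is finite and birational onto its image, so it is the normalization of that image. Two good maps with the same image thus satisfy $f'=f\circ\psi$ for a polynomial automorphism $\psi$. Since $\deg(f\circ\psi)=2\deg\psi$, the map $\psi$ is affine.

Finally let $m-1\ge m_*$. The first $m-1$ columns admit finitely many classes of maps $f'$, all of them good. A generic $f(\tau_m)$ lies on none of their images other than that of $f$. Hence every factorization of $X$ has $f'=f\circ\psi$ with $\psi$ affine. Generic injectivity then identifies the latent points. ∎

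With the constraints $\Phi\Phi^T=I_d$ and $\Phi\mathbf 1_m=0$ of [1], part 3 says that a real $\Phi$ is unique up to an orthogonal matrix. The extra sample cannot always be dropped. For $(d,D)=(1,2)$ we have $m_*=4$, and four generic points lie on two complex parabolas.

**Theorem 11.** *Let $(R,\Phi)$ be generic and real, and let $\mathcal M=f(\mathbb R^d)$. Let $X=RT(\Phi)+\sigma E$, where $E$ has independent standard Gaussian entries. As $\sigma\to0$, with probability tending to one, (1) has a minimizer and its fitted matrix $\widehat X=(\hat x_1,\dots,\hat x_m)$ is unique. Moreover, in distribution,*
$$\frac{\|X-\widehat X\|_{\rm F}^2}{\sigma^2}\to\chi^2_{c\max\{0,\,m-m_*\}},\qquad \frac1{\sigma^2}\sum_{i=1}^m\operatorname{dist}(\hat x_i,\mathcal M)^2\to\chi^2_{c\min\{m,\,m_*\}}.$$
*If $m\le m_*$, then $\widehat X=X$ whenever $\sigma\|E\|_{\rm F}$ is small enough.*

*Proof.* The matrix $X_0=RT(\Phi)$ is a smooth point of $\mathcal V$, and the Jacobian at $(R,\Phi)$ has rank $\dim\mathcal V$. Near $X_0$, the real points of $\mathcal V$ therefore form a manifold of that dimension, and all of them have real factorizations. If $m\le m_*$, this manifold is an open set.

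Any fit at least as good as $X_0$ lies within $2\sigma\|E\|_{\rm F}$ of $X_0$. So $\widehat X$ is the nearest-point projection onto this manifold. For fixed $E$,
$$\widehat X=X_0+\sigma P_{\mathcal T}E+O(\sigma^2),$$
where $P_{\mathcal T}$ projects onto the tangent space $\mathcal T$ at $X_0$. The first limit thus has $Dm-\dim\mathcal V$ degrees of freedom.

Since $f$ is good and the $\tau_i$ are generic, $\mathcal M$ is an embedded manifold near each $f(\tau_i)$. The space $\mathcal T$ contains the product of these $m$ tangent spaces, which has dimension $dm$. The second limit therefore has $\dim\mathcal V-dm$ degrees of freedom. Apply Theorem 1. ∎

For the raw data, the corresponding sum of squared distances tends to $\chi^2_{cm}$. Comparing the means of the two limits, QMF retains the fraction $\min\{1,m_*/m\}$ of the normal noise. The table compares the two thresholds.

| $(d,D)$ | $N$ | $m_*$ |
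|---|---|---|
| $(1,2)$, MNIST in [1] | 3 | 4 |
| $(2,3)$, sphere in [1] | 6 | 12 |
| $(5,20)$, cryo-EM in [1] | 21 | 26 |
| $(5,6)$ | 21 | 96 |
| $(10,20)$ | 66 | 121 |

The neighborhood sizes 7 and 10 in the sphere experiment of [1] exceed $N$ but lie below $m_*$. At these sizes the unregularized model fits a nonempty open set of data exactly, which gives a further reason for the penalty used there.

## 6 Concluding Remarks

We determined the dimension of the QMF model for every latent dimension, ambient dimension and sample size. Estimating the latent coordinates raises the interpolation threshold by $d^2(d+1)/(2(D-d))$ when $d<D<N$. In small codimension this is cubic in $d$, whereas $N$ is quadratic.

Three questions remain. First, Theorem 10 does not decide uniqueness at the single value $m=\lceil m_*\rceil$. Second, for $m\le m_*$ the real data that are fitted exactly contain an open set, but need not be dense. For instance, no real parabola passes through the vertices of a triangle and an interior point. It would be useful to describe this set. Third, one can ask for the threshold of polynomial factorizations of higher degree.

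## Appendix A. Proof of Proposition 2

We first show that the $n$ products $y_iy_j$, $0\le i<j\le d$, are linearly independent functions of $t$. Suppose $\sum_{i<j}a_{ij}y_iy_j=0$, and put $a_{ji}=a_{ij}$. Taking residues gives
$$\sum_{j\ne i}a_{ij}y_j(\zeta)=0\qquad(\zeta\in G_i,\ 0\le i\le d). \tag{9}$$
It suffices to show that (9) forces $a=0$ in some limit of the parameters.

In the complete graph on $\{0,\dots,d\}$, choose a spanning tree and orient the other edges so that vertex $i$ has out-degree $b_i-1$. For (P1), take the star at $0$ and a tournament on $\{1,\dots,d\}$ whose out-degrees differ by at most one. For (P2), take the cyclic regular tournament on $\mathbb Z_{d+1}$, and let the tree be its path $1\to2\to\dots\to d\to0$.

Give one node $\zeta_i\in G_i$ residue one and the other nodes residue zero. For each arc $i\to j$ outside the tree, let one of the other nodes of $G_i$ tend to $\zeta_j$. After rescaling, its equation tends to $a_{ij}=0$. The equations at the $\zeta_i$ then eliminate the tree edges, starting from the leaves. This proves independence.

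Put $\pi=\prod_i\pi_i$. The polynomials $\pi y_iy_j$ have degree less than $n$, so they form a basis of $K_n$. Take as latent points the $d+1$ coordinate vectors and $y(t_1),\dots,y(t_{n+k})$, for generic $t_l$.

The forms $y_iy_j$ vanish at the coordinate vectors. So (3) gives $\sum_l q(t_l)\omega_l/\pi(t_l)=0$ for all $q\in K_n$. By Lagrange interpolation,
$$\omega_l=\frac{\pi(t_l)\,\Omega(t_l)}{\prod_{l'\ne l}(t_l-t_{l'})}$$
for a unique $\Omega\in K_k^D$. The equations with $p=y_i^2$ determine the stress at the coordinate vectors, so $\Omega$ determines the whole stress. Finally, $\pi\,\Omega^T\partial_jf(y(t))$ is a polynomial of degree less than $n+k$ that vanishes at every $t_l$. Hence it is zero. ∎

## Appendix B. Proof of Lemma 7

Eisenbud and Harris [12] proved that the Wronskian defines a finite map from the Grassmannian of $\rho$-dimensional subspaces of $K_k$ to $\mathbb P^{\rho(k-\rho)}$. We use the following consequence.

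**(W)** *Let $\Delta_a$ be disjoint generic sets, and let $r_a\le\min\{\rho,|\Delta_a|\}$. The $\rho$-dimensional subspaces of $K_k$ whose evaluation on each $\Delta_a$ has rank at most $r_a$ form a set of dimension at most*
$$\rho(k-\rho)-\sum_a(\rho-r_a)(|\Delta_a|-r_a).$$
*The set is empty if this number is negative.*

Indeed, by semicontinuity we may collapse each $\Delta_a$ to a multiple point. The Wronskian then vanishes there to order at least $(\rho-r_a)(|\Delta_a|-r_a)$.

**Step 1: a dimension count.** Put $w=2b$ and fix generic nodes. Suppose the solution space has dimension $s\ge1$, and the relation space has dimension $\phi=s-kc+\nu w\ge1$. The pairs $(z,\omega)$, with $z$ generic and $\omega$ a solution, form an irreducible variety of dimension $\nu c+s$.

For a generic pair, let $K'$ be the span of the coordinates of $\omega$, and let $\rho=\dim K'\le\min\{k,c\}$. By symmetry, $K'$ has the same rank $h$ on every $G_i$, and the same rank $r=h+h'$ on every $G_i\cup G_j$. Clearly $h'\le h\le b$. Define
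$$\eta=\rho-r,\quad\delta_1=b-h,\quad\delta_2=b-h',\quad\delta=\delta_1+\delta_2,\quad u=k-w-\eta.$$
Then $\delta_1\le\delta_2$ and $k-\rho=u+\delta$. Since $c\le\nu$, some $z_{ij}^T\omega$ is nonzero. So $\eta\ge1$, and hence $u\ge0$.

Let $g$ be the dimension of the set of subspaces with these ranks. We can choose $K'$, then $\omega\in(K')^c$, and then each $z_{ij}$ in a subspace of codimension $r$. Therefore $s\le g+\rho c-\nu r$.

Applying (W) to $G_1,\dots,G_d$ gives
$$g\le\rho(k-\rho)-d\delta_1(\eta+h').$$
Next, take the elements of $K'$ that vanish on $G_1$ and divide them by $\pi_1$. They form a subspace of $K_{k-b}$ of dimension $\eta+h'$, with rank $h'$ on each of $G_2,\dots,G_d$. By (W), this subspace moves in a family of dimension at most
$$g_1=(\eta+h')(u+\delta_2)-(d-1)\eta\delta_2\ \ge0. \tag{10}$$
Extending it to $K'$ takes at most $h(k-\rho)$ further parameters. Thus
$$g\le\rho(k-\rho)-\delta_1(\eta+h')-(d-1)\eta\delta_2.$$
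Convex combinations of the two bounds give, for $0\le x\le d-1$,
$$s\le\rho(k-\rho+c)-\nu r-Q_x,\qquad Q_x=x\eta\delta_2+(d-x)\delta_1(\eta+h'). \tag{11}$$
Equivalently,
$$\phi\le(k-\rho)(\rho-c)+\nu\delta-Q_x. \tag{12}$$

**Step 2: restrictions on the ranks.** By (12), $\delta>0$, so $\delta_2\ge1$. Since $\eta+h'\le\eta(1+h')$, inequality (10) implies
$$(d-1)\delta_2\le(1+h')(u+\delta_2). \tag{13}$$

First, $u\ge\delta_2$. If $\delta_2=1$, this follows from $1+h'=b<d-1$. If $\delta_2\ge2$, it follows from $1+h'\le(d-1)/2$.

Second, $h'\ge2$. Otherwise $\delta_2\ge(d-2)/2$, and (13) gives $u\ge(d-2)(d-3)/4$. Then $k\ge d+1+u>\nu/2$, contrary to the hypothesis.

**Step 3: the contradiction.** Put $\lambda=\nu/k\ge2$ and
$$P=\rho(k-\rho+\lambda w)-\nu r=(r+\eta)(u+\delta)+\lambda(\eta\delta-ur).$$
It suffices to show that $P\le Q_x$ for some $x$. For then (11) gives $s\le(\rho/k)(kc-\nu w)\le\max\{0,kc-\nu w\}$, which contradicts $s,\phi\ge1$.

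*Suppose $\eta\le r$.* With $\lambda$ held fixed, the coefficient of $u$ in $P$ is nonpositive. Using $u\ge\delta_2\ge\delta_1$, we get
$$P\le(\lambda+2)\eta\delta_2+\delta_1\big[(3-\lambda)r+(\lambda+1)\eta\big].$$
Take $x=\lambda+2$, which is at most $d-1$ because $k>d$. Then
$$P-Q_x\le\delta_1\big[(3-\lambda)h+(2\lambda+3-d)\eta-(d-5)h'\big].$$
We may assume $\delta_1\ge1$, so that $(3-\lambda)h\le h\le(d-1)/2$. From $k\ge d+\eta+1$,
$$(2\lambda+3-d)\eta\le\eta\,\frac{2d-(d-3)(\eta+1)}{d+\eta+1}\le1.$$
Indeed, the middle expression is $6/(d+2)$ for $\eta=1$, is $2(9-d)/(d+3)$ for $\eta=2$, and is negative for $\eta\ge3$. Since $h'\ge2$, the bracket is at most $(d+1)/2-2(d-5)$. This is nonpositive for $d\ge7$.

*Suppose $\eta>r$.* Then $\eta>2h'$ and $\eta\ge5$. By (10), $u>\frac23(d-1)-1$, so $k>w+4+\frac23(d-1)$. This exceeds $\nu/2$ for $d=7,8,9$, so $d\ge10$.

We use $Q_{d/2}\ge\frac d2\eta\delta$. By (12), $\eta<d-1$, and hence $\rho<2w$. The function
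$$F(\kappa)=\rho\Big(\kappa-\rho+\frac{\nu w}{\kappa}\Big)-\nu r-\frac d2\eta\delta$$
is convex, and $P-Q_{d/2}\le F(k)$. Since $w+\eta\le k\le\nu/2$, it suffices to check the two endpoints. At the first,
$$F(w+\eta)=\delta\Big[\rho-\Big(\frac d2-\frac{\nu}{w+\eta}\Big)\eta\Big]\le\delta\Big[\rho-\frac{3d}{d+5}\eta\Big]\le\delta(\rho-2\eta)\le0.$$
At the second, use $d-1\le w$, $\eta>r$ and $4\eta r\le\rho^2$:
$$F(\nu/2)\le\rho(2w-\rho)-\frac d4(w\rho-2\eta r)\le\Big(1-\frac d8\Big)\rho(2w-\rho)\le0.\qquad∎$$

## Appendix C. Proof of Proposition 9

Order the $n$ nodes by cycling through $G_1,\dots,G_d$. A *run* is a group of at most $d$ consecutive nodes, so Lemma 6 applies to runs. A run of $e$ nodes has $e(d-1)$ equations. At $(1,c)$ its rank is
$$\min\Big\{c,\ e(d-1)-\binom e2\Big\}. \tag{14}$$

By (5), $k(c-1)<dn$, so $k<n$. Moreover,
$$3(d-1)<c\le\nu\quad\Longrightarrow\quad d\ge7\ \text{ and }\ k\le\nu/2. \tag{15}$$
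Indeed, in this case $k<dn/(3d-3)$. This is at most $\nu/2$ for $d\ge8$, and it gives $k\le10$ for $d=7$.

**Part (a).** If $c\ge\nu$, the $z_{ij}$ are independent. Since $b_i+b_j\le k$, all $(d-1)n$ equations are independent.

Let $3(d-1)<c<\nu$. For odd $d$, apply Lemma 7 and (15). For even $d$, split off the last $d/2$ nodes and assign them $k_0=\lceil\nu/c\rceil$, so that $2\le k_0<k$. This run has rank $\nu$, and $k_0c-\nu<n$. Lemma 7 applies to the remaining nodes. By Lemma 3, the rank is at least
$$\nu+\min\{(k-k_0)c,\ d\nu\}\ge\min\{kc-n,\ (d-1)n\}.$$

Finally let $d<c<\nu$ and $c\le3(d-1)$, so that $d\ge4$. Let $k_0$ be the largest integer with $e_0=\lfloor k_0c/(d-1)\rfloor\le d$. Then $k_0\ge2$ and $e_0\ge d-2$. Consequently
$$e_0(d-1)\le k_0c\le e_0(d-1)+(d-2)\le de_0.$$
Write $n=qe_0+e_1$ with $0\le e_1<e_0$, and put $k_1=k-qk_0$. We have $k_1\ge0$, because $qk_0\le dn/c<k+1$. Use $q$ runs of length $e_0$, each assigned $k_0$, and one run of length $e_1$ assigned $k_1$.

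Each full run has rank $e_0(d-1)\ge k_0c-e_0$. By Lemma 3, it suffices that the last run has rank $e_1(d-1)$ or at least $k_1c-e_1$. This follows from Lemma 6, or is trivial, unless $k_1=1$ and $e_1\ge2$. In that case we use (14).

- If $e_1\ge3$, the rank is at least $\min\{c,3d-6\}\ge c-3$.
- If $e_1=2$, then $d(d+1)\equiv4\pmod{e_0}$. Since $e_0\in\{d-2,d-1,d\}$, this forces $d=4$. Then $c=5$, and the rank is $c$.

**Part (b).** Put $c'=c-d\le\nu$. If $c'\le d-1$, a solution vanishes at all $n>k$ nodes and is zero. So assume $c'\ge d$, which implies $d\ge3$.

If $k=d+1$, then $d$ is odd and every $z_{ij}^T\omega$ has $k$ zeros. Hence $\omega=0$.

If $k=d+2$, then $dn/k=\nu+d/(d+2)$. So $c\le\nu+1$ and $2c'\le(d-1)(d-2)$. Use $\lfloor k/2\rfloor$ runs of length $d-2$, each assigned $2$. For odd $d$, add one run of length $d$ assigned $1$. These runs use at most $n$ nodes, and none has a nonzero solution. Apply Lemma 3.

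If $k\ge d+3$, then $dn/k\le\nu$ and $c\le\nu$. Suppose first that $c\le3(d-1)$. The number $x=c'/(d-1)=(c-1)/(d-1)-1$ satisfies
$$x<\frac{dn}{k(d-1)}-1\le\frac nk-\frac12,\qquad x<\min\Big\{2,\frac d2-1\Big\}\le\frac d3.$$
Write $k$ as a sum of terms $k_a\in\{2,3\}$, and use runs of lengths $\lceil k_ax\rceil\le\min\{d,\ k_an/k\}$. They use at most $n$ nodes. By Lemma 6 none has a nonzero solution, and Lemma 3 applies.

Suppose instead that $c>3(d-1)$. Discard nodes until every $G_i$ has size $b=\lfloor(d+1)/2\rfloor$. Since
$$kc'<dn-k(d-1)\le d\nu\le2b\nu,$$
Lemma 7 and (15) show that there is no nonzero solution. ∎

## Appendix D. The Two Boundary Cases

**The case $k=d$, $c=n$.** Let $f$ list all nonconstant monomials of degree at most two. We show that the kernel of the Jacobian consists of affine symmetries only.

Let $\mathbf e_a$ be the standard basis of $\mathbb C^d$. Take the $N$ points $0$, $\mathbf e_a$, $\varepsilon\mathbf e_a$ and $\mathbf e_a+\mathbf e_b$ for $a<b$. Quadratic interpolation on them is unique. Add the $d$ points
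$$\xi_j=(1-3\varepsilon)\mathbf e_j+\varepsilon\sum_{a\ne j}\mathbf e_a.$$

For a kernel vector, the linear coordinates of $f$ show that $\dot\tau_i=v(\tau_i)$ for a quadratic vector field $v$. After subtracting an affine symmetry, we may assume that $v$ is homogeneous of degree two. The coordinate $\tau_a\tau_b$ then shows that the cubic form $\tau_av_b+\tau_bv_a$ agrees with a quadratic polynomial on all $N+d$ points.

For a cubic form $H$, let $\mathcal RH$ be $H$ minus its interpolant on the first $N$ points. For distinct indices,
$$\mathcal R\tau_a^3=\tau_a(\tau_a-1)(\tau_a-\varepsilon),\qquad\mathcal R\tau_a^2\tau_b=\tau_a\tau_b(\tau_a-1),\qquad\mathcal R\tau_a\tau_b\tau_l=\tau_a\tau_b\tau_l.$$
Hence $\mathcal RH(\xi_j)=-\frac\varepsilon2\,\partial_j\nabla^2H+O(\varepsilon^2)$, where $\nabla^2$ is the Laplacian. It suffices to show that the limiting equations $\nabla^2(\tau_av_b+\tau_bv_a)=0$ force $v=0$.

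With the constant vector $\theta=\nabla^2v$, they read
$$2(\partial_av_b+\partial_bv_a)+\tau_a\theta_b+\tau_b\theta_a=0.$$
The trace gives $2\operatorname{div}v=-\tau^T\theta$. Applying $\sum_a\partial_a$ then gives $(d+2)\theta_b=0$. So $\partial_av_b+\partial_bv_a=0$ for all $a,b$. Such a field is affine, and therefore $v=0$.

**The case $k=d+1$, $d=2b$, $c>d$.** By (5), $c=d^2/2$, so $b\ge2$. Use (8) with profile (P2). The residues at $G_0$ now show in addition that $z_{0j}^T\omega$ vanishes on $G_0$. The limiting system is
$$\Delta_{ij}=G_i\cup G_j,\qquad\Delta_{0j}=G_0\cup Z_j,$$
where the $Z_j$ are generic sets of size $b-1$. Each of these $n$ sets has $d=k-1$ nodes, so the system is square.

Suppose it has a nonzero solution. Then it also has a nonzero relation. By Lemma 5, the span $K'$ of the coordinates of all solutions is a proper subspace of $K_k$.

For $1\le i<j$, the polynomial $z_{ij}^T\omega$ is a scalar multiple of $\pi_i\pi_j$. If it is nonzero for some solution, then by symmetry $K'$ contains every such product. The $d-1\ge b+1$ polynomials $\pi_j$ with $j\ne0,i$ span $K_{b+1}$. So $K'\supseteq\pi_1K_{b+1}+\pi_2K_{b+1}=K_k$, a contradiction.

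Thus every solution takes values in a generic subspace of dimension $c-\nu=b$. The $z_{0j}$ span the dual of this subspace, so $\pi_0$ divides $\omega$. The quotient solves the system of the disjoint sets $Z_j$ at $(b,b)$. That system has $2b(b-1)\ge b^2$ equations, so $\omega=0$ by Lemma 4. ∎
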